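# Worst-case mixing of graphlet random walks: tight bounds for fixed size above a constant degree ratio

Claude

*Autonomous unpublished manuscript*

*Keywords:* Graph algorithms, Motif mining, Random walks, MCMC

**Abstract.** The $k$-graphlet walk samples connected induced $k$-node subgraphs of a graph by exchanging one node at a time. We ask how much more slowly it can mix than the walk on the graph itself. For connected graphs with at most $n$ nodes and degrees between $\delta$ and $\Delta\le n$, we prove that the slowdown is at most $k^{O(k)}(\Delta/\delta)^{k-1}\min\{n/\Delta,\log(2n/\delta)\}$. For every fixed $k\ge2$, we match this bound up to a constant factor whenever $\Delta/\delta$ exceeds a constant depending on $k$. In that range this closes the $\log^2 n$ gap between the best previous bounds.

## 1. Introduction

A $k$-graphlet of a graph $G$ is a connected induced subgraph on $k$ nodes. A common way to sample graphlets [3] is to run a random walk on the graph $\mathcal G_k$ whose nodes are the $k$-graphlets of $G$ and whose edges join graphlets that differ in one node. The walk needs only local access to $G$, and its cost is governed by its mixing time $t(\mathcal G_k)$. One would therefore like to know how large $t(\mathcal G_k)/t(G)$ can be when $G$ has at most $n$ nodes and degrees between $\delta$ and $\Delta$. Write $\rho=\Delta/\delta$.

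Agostini, Bressan and Haddadan [1] were the first to relate the two walks. They proved the conductance bound $\Phi(\mathcal G_k)\ge\Phi(G)/(4k^3(4\Delta)^{k-1})$, which costs a factor $\Delta^{2(k-1)}$ in the mixing time, and gave graphs with ratio $\Omega(\rho^{k-1}/\delta)$. Related chains were analysed in [10]. The best bounds we know of are due to Bressan [4]: the ratio is at most $k^{O(k)}\rho^{k-1}\log n$, and on some graphs it is at least $k^{-O(k)}\rho^{k-1}/\log n$. These are proved for a variant of the walk in which consecutive graphlets must have a connected intersection.

We show, for both variants, that the worst-case ratio is
$$\Theta\big(\rho^{k-1}L\big),\qquad L=\min\Big\{\frac n\Delta,\ \log_2\frac{2n}\delta\Big\},$$
provided that $k\ge2$ is fixed, $\Delta\le n$, and $\rho$ exceeds a constant depending on $k$. The lower bound (Theorem 1) gains a factor $L\log n$ over [4]. It shows that the $\log n$ in the upper bound of [4] is needed even for bounded degrees. The upper bound (Theorem 2) holds for all $k$ and $\rho$ and replaces $\log n$ by $L$. This is $o(\log n)$ if $\delta=n^{1-o(1)}$ or $\Delta=\omega(n/\log n)$, and it is $O(1)$ as soon as one node has degree $\Omega(n)$. Up to an additive term independent of $t(G)$, Theorem 2 also reduces the factor $k^{O(k)}$ to $2^{O(k)}\min\{k,\delta\}^{k-1}$. For large $\delta$ this is optimal up to $2^{O(k)}$ (Proposition 1).

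The lower bound needs some condition on the degrees: for a long cycle, $\mathcal G_k$ is isomorphic to $G$.

### 1.1. Preliminaries and notation

Throughout, $k\ge2$ and $1\le\delta\le\Delta\le n$ are integers. Let $\mathcal C(n,\Delta,\delta)$ be the class of connected simple graphs $G=(V,E)$ with $k<|V|\le n$ and all degrees in $[\delta,\Delta]$. For $S\subseteq V$, let $\Delta_S$ be the largest degree in $G$ of a node of $S$, and let $N(S)$ be the set of nodes outside $S$ with a neighbor in $S$. We identify a graphlet with its node set.

**Definition 1.** Two $k$-graphlets $g,g'$ are *weakly adjacent* if $|g\cap g'|=k-1$. They are *strongly adjacent* if moreover $g\cap g'$ is connected. The graph $\mathcal G_k$ has the set $\mathcal V_k$ of all $k$-graphlets as nodes, and either of these relations as edges.

Weak adjacency is used in [1] and strong adjacency in [4]. Every proof below applies to both.

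We need some facts on a connected network with conductances $c_{xy}$, where a graph has unit conductances. Let $d_x=\sum_yc_{xy}$ and $\mathrm{vol}(A)=\sum_{x\in A}d_x$. The lazy walk $(X_t)$ stays put with probability $1/2$, and otherwise moves from $x$ to $y$ with probability $c_{xy}/d_x$. We write $P$ for its transition matrix, $\pi(x)\propto d_x$ for its stationary distribution, and $T_A$ for the hitting time of $A$. Summing over edges, let
$$\mathcal D(\varphi,\psi)=\sum_{xy}c_{xy}(\varphi(x)-\varphi(y))(\psi(x)-\psi(y)),\qquad \mathcal D(\varphi)=\mathcal D(\varphi,\varphi).$$

**Definition 2.** The *mixing time* $t(\cdot)$ is the least $t$ such that $P^t(x,\cdot)$ is within total variation distance $1/4$ of $\pi$ for all $x$. The *relaxation time* $\tau(\cdot)$ is the inverse spectral gap of $P$. Equivalently, it is the least $\tau$ such that, for all $\varphi$,
$$\min_{c\in\mathbb R}\sum_xd_x(\varphi(x)-c)^2\le\frac\tau2\,\mathcal D(\varphi).\tag{1}$$

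One has $1\le\tau(G)=O(t(G))$. By a theorem of Peres and Sousi [13, Theorem 1.1] (see also [11]), with absolute constants,
$$t(G)=\Theta\Big(\max_{x,\ A:\,\pi(A)\ge1/4}\mathbb E_xT_A\Big).\tag{2}$$

Let $R$ denote effective resistance. It is a metric, and in a graph it is at most the distance. The *Green function* from $x$ to $A\not\ni x$ is $u(y)=\mathbb E_x|\{t<T_A:X_t=y\}|/(2d_y)$. It vanishes on $A$, satisfies $Pu\le u$ outside $A$, and obeys
$$\mathbb E_xT_A=2\sum_yd_yu(y),\qquad u(y)=\Pr\nolimits_x(T_y<T_A)\,R(y,A),\tag{3}$$
$$\mathcal D(u,\psi)=\psi(x)-\mathbb E_x\psi(X_{T_A})\quad\text{for all }\psi.\tag{4}$$
In particular $\mathcal D(u)=u(x)=R(x,A)$. Let $\mathcal D_A$ be the form $\mathcal D$ without the edges that have both ends in $A$. By (4) and Cauchy–Schwarz,
$$\big(\psi(x)-\mathbb E_x\psi(X_{T_A})\big)^2\le R(x,A)\,\mathcal D_A(\psi).\tag{5}$$
See [9] for this background.

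Both bounds use the next two lemmata. An *ordering* of a graphlet lists its nodes so that every prefix is connected; any node can come first. The first lemma is a quantitative form of the exchange argument in [1, Lemma 1].

**Lemma 1.** *Take orderings of $g,g'\in\mathcal V_k$ whose first nodes are equal or adjacent, and let $S_a,S'_a$ be their prefixes of length $a$. There are graphlets $g=g_0,\dots,g_k=g'$ with $g_b\subseteq g\cup S'_b$ such that, for each $b\ge1$, either $g_{b-1}=g_b$, or the two are strongly adjacent and*
$$S_{k+1-b}\cup S'_b\subseteq g_{b-1}\cup g_b.$$

**Proof.** Let $a_b$ be the largest $a\in\{0,\dots,k\}$ with $|S_a\cup S'_b|\le k$, and let $g_b=S_{a_b}\cup S'_b$. Then $g_b$ is connected and has exactly $k$ nodes. Also $a_b\ge k-b$, and $a_b$ is nonincreasing in $b$.

Let $x$ be the $b$-th node of $g'$. If $x\in g_{b-1}$, then $g_b=g_{b-1}$. Otherwise $g_b\setminus\{x\}=S_{a_b}\cup S'_{b-1}$ is a connected subset of $g_{b-1}$ of size $k-1$. The inclusion follows from $a_{b-1}\ge k+1-b$. □

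In particular, $\mathcal G_k$ is connected. It has at least two nodes because $|V|>k$.

**Lemma 2.** *(i) The degree of $g$ in $\mathcal G_k$ satisfies $\delta/k\le d_g\le k^2\Delta_g$. (ii) A nonempty connected set $S$ lies in at most $e^mD^{m-|S|}$ connected sets $W$ with $|W|=m$ and $\Delta_W\le D$.*

**Proof.** (i) A move deletes one node and adds a neighbor of a remaining node, which gives the upper bound. Deleting a leaf of a spanning tree of $g$ leaves at least $\delta-k+1$ choices for the new node. Hence $d_g\ge\max\{1,\delta-k+1\}\ge\delta/k$.

(ii) Explore $W$ by breadth-first search from $S$, allotting $D$ adjacency-list positions to each of its $m$ nodes. The set $W$ is determined by the $s=m-|S|$ positions at which a new node is found, and $\binom{mD}s\le D^sm^s/s!\le e^mD^s$. □

## 2. A lower bound on the mixing time of $\mathcal G_k$

**Theorem 1.** *For every $k\ge2$ there are $c_k,\rho_k>0$ such that, whenever $\rho_k\delta\le\Delta\le n$, some $G\in\mathcal C(n,\Delta,\delta)$ satisfies*
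$$t(\mathcal G_k)\ge c_k\,\rho^{k-1}L\cdot t(G).$$

The graph contains $\Theta(L)$ traps. Each holds the graphlet walk about $\rho^{k-1}$ times longer than it holds the walk on $G$. We arrange that the walk on $G$ visits $O(1)$ traps in expectation, while the graphlet walk makes $\Omega(L)$ such visits.

The idea of steering a walk into slow regions by a bounded change of conductances is due to Ding and Peres [6]. Hermon and Peres [7] used it to change a mixing time by a factor $\log n$. Here the change comes from pendant leaves, which speed the graphlet walk along a path but do not alter the resistance of the path in $G$. Our final blow-up resembles the fat paths of [1].

*The graph.* We choose large integers $B$, then $M$, then $\rho_k$, each depending only on $k$ and on the earlier ones. Until the end of the proof of Theorem 1, asymptotic notation hides constants depending on $k,B,M$. Set
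$$r=\lfloor\rho/6\rfloor,\qquad J=\Big\lceil\frac L{6\log_2M}\Big\rceil,\qquad \ell_j=M^{2J-j},\qquad h_j=M^{2J+j}.$$
We take $\rho_k$ large enough that $r\ge\max\{B,k\}$. First we build a graph $H$.

* There is a *junction* $(j,i)$ for each $0\le i\le j\le J$. We call $j$ its level. The junctions with $i=0$ form the *axis*. The junctions of level $J$ are joined, in order, by a path of $J$ edges. Let $z=(J,0)$.
* For $j<J$, a *plain wire* joins $(j,i)$ to $(j+1,i+1)$. It is a path of length $\ell_j$.
* For $j<J$, a *leafy wire* joins $(j,i)$ to $(j+1,\max\{i-1,0\})$. It is a path of length $20\ell_j$ with $B$ pendant leaves at each inner node.
* For $j\le J$, the *trap* $Q_j$ has $h_j$ *hubs*, which form a binary tree of depth at most $\log_2h_j$. The root is adjacent to $(j,0)$. The hubs are split into $\lceil h_j/r\rceil$ groups of size at most $r$, and each group is completely joined to its own set of $r$ further nodes of $Q_j$.

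A junction of level $j<J$ has two forward wires. It has at most two backward wires, each of length at least $M\ell_j$. These wires lead to distinct junctions, and each changes $i$ by at most one. We write $|\omega|$ for the length of a wire $\omega$.

To obtain $G$, replace each node of $H$ by an independent set of $\delta$ nodes, called its *fiber*, and each edge by a complete bipartite graph.

The degrees of $H$ lie between $1$ and $r+3\le\rho$. The trap $Q_j$ has at most $2h_j+r$ nodes and between $rh_j$ and $(r+1)h_j$ edges. There are $2(j+1)$ wires from level $j$ to level $j+1$, so the number of edges outside the traps is at most an absolute constant times $BM^{2J}$. Using $J+1\le3n/\Delta$ and $n/\delta\ge\rho_k$, we get
$$|V(H)|\le O(M^{3J})+(J+1)r\le O\big(\sqrt{n/\delta}\big)+\frac n{2\delta}\le\frac n\delta.$$
Thus $G\in\mathcal C(n,\Delta,\delta)$. The same counts give, for an absolute constant $C$,
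$$\mathrm{vol}_H\big(V(H)\setminus Q_J\big)\le\frac{CB}M\,rh_J.\tag{6}$$

**Lemma 3.** $t(G)=O(rM^{4J})$.

**Proof.** The walk on $G$ projects to the walk on $H$, and after its first move it is uniform within its fiber. Hence $t(G)=O(t(H))$, and we work in $H$.

Start anywhere, and record each visited junction that differs from the last one recorded. From a junction below level $J$, the next record is the far end of a wire $\omega$ with probability proportional to $1/|\omega|$. The forward plain wire therefore has probability at least $(1+1/20+2/M)^{-1}\ge0.9$. So the expectation of $2^{-i}$ is multiplied by at most $0.9/2+0.1\cdot2=0.65$ at each record. Before level $J$ is reached, the expected number of records on the axis is thus at most $\sum_{s\ge0}0.65^s<3$.

Let $q$ be the probability of reaching level $J-1$ before $z$ from a given junction of level $J$. Apply (5) to the function that is $0$ on level $J$ and on $Q_J$, linear along the last $2J$ wires, and $1$ elsewhere, with each pendant leaf copying its neighbor. This gives $q^2\le J\cdot2J/\ell_{J-1}\le1/4$. Hence the expected number of records on the axis before $T_z$ is at most $6$, and the expected number of traps visited before $T_z$ is $O(1)$.

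Now apply (3) with $A=\{z\}$. The nodes outside the traps have total volume $O(M^{2J})$ and are at distance $O(M^{2J})$ from $z$. The trap $Q_j$ has volume $O(rh_j)$, and its nodes are at distance $O(\ell_j)$ from $z$. Since $h_j\ell_j=M^{4J}$, we get $\mathbb E_xT_z=O(rM^{4J})$ for all $x$.

By (6), $\pi(Q_J)>3/4$, so every set of measure at least $1/4$ meets $Q_J$. By (3), any given node of $Q_J$ is reached from $z$ in expected time $O(\mathrm{vol}(H)\,J)=O(rM^{4J})$. The claim follows from (2). □

*The graphlet walk.* The *type* of a graphlet specifies how many of its nodes lie in each fiber. Its *support* is the connected set of nodes of $H$ whose fibers it meets. Types are the orbits of the automorphisms of $G$ that permute each fiber. So the type of the graphlet walk performs the lazy walk on the network with conductances
$$c_{xy}=\delta^{-(k+1)}\,\big|\{(g,g'):g\text{ of type }x,\ g'\text{ of type }y,\ g\text{ adjacent to }g'\}\big|.$$
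We identify a connected $k$-set of $H$ with the type that has one node in each of its fibers. Two strongly adjacent such sets are joined by conductance at least $1$.

Let $gg'$ be an edge of $\mathcal G_k$, and suppose $g\cup g'$ has $m_w$ nodes in the fiber of $w$. The orbit of this edge has size at least $\prod_w\binom\delta{m_w}\ge(\delta/(k+1))^{k+1}$. So every nonzero conductance is at least $(k+1)^{-(k+1)}$. Applying Lemma 1 along a shortest path, we find that types $x,y$ whose supports are at distance $s$ satisfy
$$R(x,y)\le C_0(s+1),\qquad C_0=k(k+1)^{k+1}.\tag{7}$$

A hub together with $k-1$ of its $r$ non-hub neighbors in the trap is strongly adjacent to at least $r-k+1$ other such sets. Therefore
$$\mathrm{vol}(\text{types supported in }Q_j)\ge h_j\binom r{k-1}(r-k+1)\ge h_j(r/k)^k.\tag{8}$$

A *phase* starts at a type whose support contains a junction of level less than $J$. It ends when the support first contains another junction.

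**Lemma 4.** *Start a phase at any type $x$ whose support contains $v=(j,i)$, where $j<J$. With probability at least $0.9$ it ends at $(j+1,\max\{i-1,0\})$. If $i=0$, its expected length is $\Omega(r^kM^{4J})$.*

**Proof.** Let $U$ be the component of $v$ in $H$ after the other junctions are deleted, and let $A$ be the set of types not supported in $U$. A move adds one node adjacent to a retained node. So the phase ends at time $T_A$, at the far end of one of the wires $\omega$ at $v$. Let $p_\omega$ be the probability of ending through $\omega$, and let $R^*=R(x,A)$.

We first bound $R^*$ from above. Let $v=y_0,y_1,\dots$ be the forward leafy wire. The sets $\{y_s,\dots,y_{s+k-1}\}$ and $\{y_{s+1},\dots,y_{s+k}\}$ are joined by $B$ internally disjoint paths of length two. These pass through the sets $\{y_{s+1},\dots,y_{s+k-1},w\}$, where $w$ is a leaf at $y_{s+1}$. So the resistance between the two sets is at most $2/B$. The last $k$ nodes of the wire form a type in $A$. By (7) and the triangle inequality, for large $M$,
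$$R^*\le C_0+40\ell_j/B\le41\ell_j/B.\tag{9}$$

Next fix any wire $\omega$ at $v$. Let $b_\omega\in\{2,B+2\}$ be the degree in $H$ of its inner nodes. Give the $s$-th node of $\omega$, counting from $v$, the value $\min\{1,\max\{0,3s/|\omega|-1\}\}$. Its leaves get the same value, and all other nodes of $H$ get $0$. Let $\psi$ assign to each type the largest value in its support. Then $\psi(x)=0$ and $\mathbb E_x\psi(X_{T_A})\ge p_\omega$.

Suppose $\psi$ changes along an edge $gg'$ with $g$ supported in $U$. The change is at most $3k/|\omega|$. Since $|\omega|\ge10k$, the connected set $g\cup g'$ is supported on the inner nodes of $\omega$ and their leaves. Their fibers contain at most $b_\omega|\omega|\delta$ nodes, each of degree at most $b_\omega\delta$. By Lemma 2(ii), the number of such edges is at most $b_\omega|\omega|\delta\cdot e^{k+1}(b_\omega\delta)^k(k+1)^2$. So (5) gives, with $C_1$ depending only on $k$,
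$$p_\omega^2\le R^*\,\frac{C_1b_\omega^{k+1}}{|\omega|}.\tag{10}$$

By (9), the right-hand side is at most $41C_12^{k+1}/B$ for the forward plain wire, and at most $41C_1(B+2)^{k+1}/(BM)$ for a backward wire. Choose $B$ and then $M$ so that both are at most $1/900$. These wires, at most three in number, then have total probability at most $0.1$. This proves the first claim.

Some wire has $p_\omega\ge1/4$, so (10) also gives
$$R^*\ge\frac{\ell_j}{16C_1(B+2)^{k+1}}.$$
Suppose $i=0$, and let $y$ be a type supported in $Q_j$. By (7), $R(x,y)\le C_0(3+3J\log_2M)$. Since $\ell_j\ge M^{J+1}$, this is at most $R^*/4$ for large $M$, uniformly in $J$. Let $u$ be the Green function from $x$ to $A$. By (5) with target $\{y\}$,
$$(u(x)-u(y))^2\le R(x,y)\,\mathcal D(u)\le(R^*)^2/4.$$
Hence $u(y)\ge R^*/2$. By (3) and (8), $\mathbb E_xT_A=\Omega(h_jr^k\ell_j)=\Omega(r^kM^{4J})$. □

**Proof of Theorem 1.** Let $A$ be the set of types whose support meets $Q_J$. By (8), $\mathrm{vol}(A)\ge h_J(r/k)^k$. Charge each remaining graphlet to one of its nodes of largest degree. By Lemma 2, the types outside $A$ have volume at most
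$$k^2e^k(r+3)^{k-1}\,\mathrm{vol}_H\big(V(H)\setminus Q_J\big).$$
By (6), this is at most $\mathrm{vol}(A)$ for large $M$. So $\pi(A)\ge1/2$.

Start the walk with $(0,0)$ in its support. Each phase changes the level by one, so $J$ phases are completed by time $T_A$. Let $N$ be the expected number of these $J$ phases that start on the axis. By Lemma 4, the expected change of $i$ in a phase is at most $0.1$ on the axis and at most $-0.8$ off it. Since $i$ starts at $0$ and stays nonnegative, $0\le0.1N-0.8(J-N)$. Thus $N\ge8J/9$.

Lemma 4 now gives $\mathbb ET_A=\Omega(Jr^kM^{4J})$. By (2) and Lemma 3,
$$t(\mathcal G_k)=\Omega(Jr^{k-1})\,t(G)=\Omega(\rho^{k-1}L)\,t(G).\qquad\square$$

A simpler example shows that a factor of order $k^k$ is also unavoidable. Here $n,\Delta,\delta$ are the actual order and extreme degrees of the graph.

**Proposition 1.** *For all integers $k\ge2$ and $a\ge1$ there is a sequence of graphs with $\delta\to\infty$, $\rho\to2a$, $L\le k+3$ and $t(G)\to\infty$, such that $t(\mathcal G_k)\ge2^{-O(k)}k^k\rho^{k-1}t(G)$. The hidden constant is absolute.*

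**Proof.** Let $q\to\infty$ and $m=aq$. Let $F$ be a cycle of length $k+2$, blown up with fibers of size $m$. Join $F,K_q,K_q,F$ in a row by three disjoint edges. The claims on $\delta$, $\rho$ and $L$ are immediate. The bridges force $t(G)\to\infty$, while (2) and (3) give $t(G)=O(k^2m^2)$.

Let $\mathcal U$ be the set of graphlets entirely to the left of the middle bridge $vw$, where $v$ is the left end. Both $\mathcal U$ and its complement have volume at least $m^{k+1}$, as one sees by taking one node in each of $k$ consecutive fibers.

An edge leaving $\mathcal U$ starts at a graphlet containing $v$, and adds $w$. Of these graphlets, $\binom{q-1}{k-1}$ lie in the clique. The others contain both ends of the left bridge, so there are $o(q^{k-1})$ of them. The cut thus has at most $(1+o(1))kq^{k-1}/(k-1)!$ edges. The mixing time is at least a quarter of the inverse conductance [9]. Hence $t(\mathcal G_k)=\Omega(m^2a^{k-1}(k-1)!/k)$, and the claim follows. □

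## 3. An upper bound on the mixing time of $\mathcal G_k$

**Theorem 2.** *For all $k\ge2$ and all $G\in\mathcal C(n,\Delta,\delta)$,*
$$t(\mathcal G_k)\le\Big(2^{O(k)}\min\{k,\delta\}^{k-1}\,\tau(G)+k^{O(k)}\Big)\rho^{k-1}L.$$
*In particular, $t(\mathcal G_k)\le k^{O(k)}\rho^{k-1}L\cdot t(G)$.*

All hidden constants in this section are absolute. We first prove a weighted Poincaré inequality and a lower bound on the $k$-step transition probabilities. From these we derive one bound for each of the two terms in $L$.

*Growing a graphlet.* Given $x\in V$, let $S_1=\{x\}$, and obtain $S_{b+1}$ from $S_b$ by adding a uniformly random node of $N(S_b)$. This produces an ordering of a random graphlet $S_k$, whose law we call $\nu_x$. Similar processes are used for sampling in [4,12]. For $b<k$,
$$|N(S_b)|\ge\max\{1,\Delta_{S_b}-k+1\}\ge\Delta_{S_b}/k.\tag{11}$$
Let $\theta=\min\{1,2k/\delta\}$, and note that $\theta d_v\ge1$ for all $v$. If $\delta\ge2k$, then $|N(S_b)|\ge\delta/2$. So for every $\delta$ and every set $W$ of at most $k+1$ nodes,
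$$\Pr(S_b\subseteq W)\le\theta^{b-1}\,\mathbf 1[x\in W].\tag{12}$$
Finally, let $\mu_v=\frac1{d_v}\sum_{x\sim v}\nu_x$. For each $g\in\mathcal V_k$, fix a node $v_g\in g$ of degree $\Delta_g$ and an ordering of $g$ that starts at $v_g$.

The next lemma refines the bound $\tau(\mathcal G_k)\le k^{O(k)}\rho^{k-1}\tau(G)$ of [4]. Its proof uses comparison by random paths [5].

**Lemma 5.** *There is $\Lambda=2^{O(k)}(\theta\Delta)^{k-1}\tau(G)$ such that every $\varphi:\mathcal V_k\to\mathbb R$ admits $c\in\mathbb R$ with*
$$\sum_gd_g\Big(\frac\Delta{\Delta_g}\Big)^{k-1}(\varphi(g)-c)^2\le\Lambda\,\mathcal D(\varphi).$$
*In particular, $\tau(\mathcal G_k)\le2\Lambda$.*

**Proof.** Let $f(x)$ be the mean of $\varphi$ under $\nu_x$, and let $c$ attain the minimum in (1) for $f$ on $G$.

For an edge $vx$ of $G$, grow independent graphlets from $v$ and $x$, and join them by Lemma 1. By Jensen and Cauchy–Schwarz,
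$$(f(v)-f(x))^2\le k\sum_{b=1}^k\mathbb E\big(\varphi(g_{b-1})-\varphi(g_b)\big)^2.\tag{13}$$
Fix $b$ and an edge $hh'$ of $\mathcal G_k$, and let $W=h\cup h'$. This edge can be used at step $b$ only if $v,x\in W$, which holds for at most $k^2$ edges $vx$. By Lemma 1 and (12), it is then used with probability at most $\theta^{k-b}\theta^{b-1}$. Summing (13) over the edges of $G$ gives
$$\mathcal D(f)\le k^4\theta^{k-1}\mathcal D(\varphi),\tag{14}$$
where $\mathcal D(f)$ is taken in $G$.

Next consider
$$\Sigma=\sum_g(\theta\Delta_g)^{-(k-1)}\sum_{x\sim v_g}(\varphi(g)-f(x))^2.$$
Join $g$, with its fixed ordering, to a graphlet grown from $x$, and bound each square as in (13). Again fix $b$ and $hh'$. For $hh'$ to be used at step $b$, the set $W$ must contain $v=v_g$, $x$, and the prefix of $g$ of length $k+1-b$. There are at most $k(k+1)2^{k+1}$ choices for these. Given them, Lemma 2(ii) leaves at most $e^kd_v^{b-1}$ choices for $g$. By (12), each uses $hh'$ with probability at most $\theta^{b-1}$. Since $(\theta d_v)^{b-1}\le(\theta d_v)^{k-1}$, we obtain
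$$\Sigma\le k^3(k+1)2^{k+1}e^k\,\mathcal D(\varphi).\tag{15}$$

Now average the inequality $(\varphi(g)-c)^2\le2(\varphi(g)-f(x))^2+2(f(x)-c)^2$ over the $\Delta_g$ neighbors $x$ of $v_g$. By Lemma 2, $d_g\le k^2\Delta_g$, and at most $e^kd_v^{k-1}$ graphlets have $v_g=v$. Hence
$$\sum_g\frac{d_g(\varphi(g)-c)^2}{(\theta\Delta_g)^{k-1}}\le2k^2\Sigma+\frac{2k^2e^k}{\theta^{k-1}}\sum_xd_x(f(x)-c)^2.$$
By (1), (14) and (15), this is at most $2^{O(k)}\tau(G)\mathcal D(\varphi)$. Multiplying by $(\theta\Delta)^{k-1}$ completes the proof. □

From now on $P$ is the transition matrix of the walk on $\mathcal G_k$, and
$$p=\frac1{k!\,(2k^3)^k\rho^{k-1}}.$$

**Lemma 6.** *For all $g,g'\in\mathcal V_k$, we have $P^k(g,g')\ge p\,(\Delta/\Delta_g)^{k-1}\mu_{v_g}(g')$.*

**Proof.** Let $v=v_g$. Consider an ordering of $g'$ that starts at a neighbor of $v$ and has prefixes $S'_b$. It contributes $q=d_v^{-1}\prod_{b=1}^{k-1}|N(S'_b)|^{-1}$ to $\mu_v(g')$.

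Take $g_0,\dots,g_k$ from Lemma 1. Then $d_{g_0}\le k^2d_v$. For $1\le b<k$, Lemma 2 and (11) give
$$d_{g_b}\le k^2\max\{d_v,\Delta_{S'_b}\}\le k^2\frac{d_v}\delta\Delta_{S'_b}\le k^3\frac{d_v}\delta|N(S'_b)|.$$
The lazy walk follows this sequence with probability at least
$$\prod_{b=0}^{k-1}\frac1{2d_{g_b}}\ge(2k^3)^{-k}(\delta/d_v)^{k-1}q.$$
There are at most $k!$ orderings of $g'$. So if $\mu_v(g')>0$, one of them has $q\ge\mu_v(g')/k!$. □

We can now handle the logarithmic term of $L$.

**Lemma 7.** $t(\mathcal G_k)=O\big(k/p+\Lambda k\log(kn/\delta)\big)$.

**Proof.** By (12), $\mu_v(g)\le k\theta^{k-1}/\delta$. By Lemma 2, $d_g\ge\delta/k$ and $\mathrm{vol}(\mathcal V_k)\le k^2e^kn\Delta^k$. Hence $\mu_v\le Z\pi$ for every $v$, where
$$Z=k^{O(k)}\rho^kn/\delta\le k^{O(k)}(n/\delta)^{k+1}.$$
By stationarity, also $\mu_vP^s\le Z\pi$ for all $s\ge0$.

By Lemma 6, each block of $k$ steps can be simulated so that, with probability $p$, its outcome is drawn from some $\mu_v$. After $\lceil3/p\rceil$ blocks, the law of the walk is therefore within total variation distance $e^{-3}<1/8$ of a distribution $\sigma\le Z\pi$. By $L^2$ contraction, $\sigma P^s$ is within distance $\sqrt Z\,e^{-s/\tau(\mathcal G_k)}$ of $\pi$. By Lemma 5, this is at most $1/8$ for some $s=O(\Lambda\log(2Z))$. □

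The term $n/\Delta$ needs a different argument. We slice the Green function into level sets, a device familiar from resistance estimates [2,8], and assign each node of $G$ to a level. A level with few nodes cannot hold the walk for long. At its low-degree graphlets this follows from the weights in Lemma 5. From its high-degree graphlets the walk jumps across the levels of many nodes, and a supermartingale can do this only rarely.

**Lemma 8.** $t(\mathcal G_k)=O\big((k/p+\Lambda)\,n/\Delta\big)$.

**Proof.** Fix $A\subseteq\mathcal V_k$ with $\pi(A)\ge1/4$ and a starting graphlet outside $A$, and let $u$ be the Green function. By (2) and (3), it suffices to bound $\sum_gd_gu(g)$.

For $x\in V$, let $s_x\ge0$ be a median of $u$ under $\nu_x$. For $j\in\mathbb Z$, let
$$\mathcal L_j=\{g:2^j\le u(g)<2^{j+1}\},\qquad m_j=|\{x\in V:2^{j-1}<s_x<2^{j+2}\}|.$$
Then $\sum_jm_j\le3n$. Call $g\in\mathcal L_j$ *anchored* if $\Delta_g\le2m_j$, and *loose* otherwise.

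*Anchored graphlets.* Let $\varphi_j=\min\{u,2^j\}$. It equals $2^j$ on $\mathcal L_j$ and $0$ on $A$. By (4), $\mathcal D(\varphi_j)\le\mathcal D(u,\varphi_j)\le2^j$. Since $k\ge2$, Lemma 5 gives $c_j$ with
$$\sum_gd_g\frac\Delta{\Delta_g}(\varphi_j(g)-c_j)^2\le\Lambda2^j.\tag{16}$$

If $c_j\le2^{j-1}$, restrict (16) to the anchored graphlets of $\mathcal L_j$. Their volume is at most $8\Lambda2^{-j}m_j/\Delta$, so they contribute at most $16\Lambda m_j/\Delta$ to $\sum_gd_gu(g)$.

If $c_j>2^{j-1}$, restrict (16) to $A$. This gives $2^{j+1}\le8\Lambda/\mathrm{vol}(A)$. All such levels together therefore contribute at most $8\Lambda\,\mathrm{vol}(\mathcal V_k)/\mathrm{vol}(A)\le32\Lambda$. In total,
$$\sum_{g\text{ anchored}}d_gu(g)\le48\Lambda\frac n\Delta+32\Lambda.\tag{17}$$

*Loose graphlets.* For $s\ge0$, let
$$\mathcal S(g,s)=\{g':\ u(g')\le s\le u(g)/2\ \text{ or }\ 2u(g)\le s\le u(g')\}.$$
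We claim that, for every $s\ge0$,
$$2\sum_gd_gu(g)\,P^k\big(g,\mathcal S(g,s)\big)\le4k.\tag{18}$$
The left-hand side is the expected number of times $t<T_A$ with $X_{t+k}\in\mathcal S(X_t,s)$. At most $k$ of these times have $t+k\ge T_A$. If $s=0$ there are no others, because $u(X_t)>0$ almost surely for $t<T_A$.

Let $s>0$, and consider the other times within one residue class modulo $k$. They give non-overlapping downcrossings of $[s,2s]$ or upcrossings of $[s/2,s]$ by the nonnegative supermartingale $u(X_{\min\{t,T_A\}})$. From a value at most $a$, this process later reaches $2a$ with probability at most $1/2$. So it makes in expectation at most one upcrossing, and hence at most two downcrossings, of any interval $[a,2a]$. Each residue class thus contributes at most $3$, which proves (18).

Now let $g\in\mathcal L_j$ be loose, and let $v=v_g$. At least $d_v/2$ neighbors $x$ of $v$ have $s_x\le2^{j-1}$ or $s_x\ge2^{j+2}$. So some set $Y$ of at least $d_v/4$ neighbors satisfies the same one of these two inequalities. There are at least $|Y|^2/2\ge d_v^2/32$ pairs $(x,y)\in Y^2$ such that $s_y$ lies between $s_x$ and $u(g)$, with equality allowed. For each such pair, $\nu_x(\mathcal S(g,s_y))\ge1/2$ because $s_x$ is a median. By Lemma 6,
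$$\sum_{y\in V}P^k\big(g,\mathcal S(g,s_y)\big)\ge p\,\frac\Delta{d_v}\cdot\frac1{d_v}\cdot\frac{d_v^2}{64}=\frac{p\Delta}{64}.$$
Summing (18) over $s=s_y$ for all $y\in V$, we conclude that
$$\sum_{g\text{ loose}}d_gu(g)\le\frac{128k}p\cdot\frac n\Delta.\tag{19}$$
Adding (17) and (19) proves the lemma. □

Lemmata 7 and 8 together give
$$t(\mathcal G_k)=O\big((k/p+\Lambda k\log k)\,L\big).$$
Here $k/p=k^{O(k)}\rho^{k-1}$. Since $\theta\Delta=\min\{\delta,2k\}\,\rho$, we also have $\Lambda=2^{O(k)}\min\{k,\delta\}^{k-1}\rho^{k-1}\tau(G)$. This is the first bound of Theorem 2. The second follows from $1\le\tau(G)=O(t(G))$. □
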